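# Fusion Without a Fusion Penalty: Local Convergence of Over-Specified EM in Grouped Heterogeneous Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grouped heterogeneous Gaussian graphical models are fitted with more components than needed, and a penalty merges the surplus. Each group then has its own way of splitting a true component among its fitted copies. These splits are not identifiable, and we ask whether they matter. We show that they determine the local behavior of EM. Near a true parameter with positive weights, unpenalized population EM merges the copies geometrically if and only if the matrices of splits have full column rank. This requires at least as many groups as copies. All weights, means and covariance matrices are free, and the true components need only be distinct. In high dimensions, assume bounded eigenvalues, non-vanishing weights, a lower bound on the observed information, and a sparse local start with well-conditioned splits. Then EM with a graphical lasso step reaches the Frobenius error $\sqrt{(s+p)\log(pN)/N}$ in logarithmically many iterations, with no fusion penalty. For fixed dimension, two fixed groups and one spare component, the root-$N$ accuracy of locally started, unpenalized EM lasts for order $N^{3/2}$ iterations, and is then lost with positive probability.

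**Key words and phrases:** Clustered data, EM algorithm, Gaussian graphical models, Grouping strategies, Over-specified mixtures.

## 1. Introduction

Suppose that $m$ clusters each contain $n$ independent $p$-dimensional observations, and let $N=mn$. The clusters are independent, and cluster $i$ has density
$$\sum_{l=1}^{K_0}\pi^*_{il}f^*_l(x),\qquad f_l^*=N(\mu_l^*,\Sigma_l^*),\quad \Theta_l^*=(\Sigma_l^*)^{-1}.\tag{1.1}$$
The sparse matrices $\Theta_l^*$ describe networks shared by all clusters. Building on Sugasawa (2021) and Ren et al. (2022), Zeng, Ma and Zhang (to appear), hereafter ZMZ, assign the clusters to $G$ groups, each with its own mixture probabilities. As $K_0$ is unknown, they fit $K>K_0$ components and merge them by a fusion penalty. Combining these two devices creates a new parameter. If two fitted components are copies of one true component, then one group may weight them $80:20$ and another $20:80$, with no effect on any distribution. What do these splits do?

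Without groups, over-specification is known to be costly. The Fisher information is singular and parameter estimation is slow (Chen (1995), Ho and Nguyen (2016)). For a balanced symmetric fit to one Gaussian, Dwivedi et al. (2020a,b) show that EM needs polynomially many iterations and has error of order $N^{-1/4}$, or $N^{-1/8}$ in one dimension with unknown variance. Xu, Fazel and Du (2024) and Zhou et al. (2025) prove global convergence of gradient EM, at polynomial rates, for identity covariances.

The closest results to ours obtain geometric convergence by tying the fitted components together. Dwivedi et al. (2020a) use means $\pm\theta$ with unequal weights. Luo and Hashemi (2026) treat the regression analogue with estimated weights, and Assylbekov, Legg and Pak (2025) place the means on a regular simplex. In all three, the truth has one component. Wang, Charisopoulos and Fazel (2026) obtain local linear convergence of a gradient method, for identity covariances. We know of no geometric convergence result for over-specified EM in which all weights, means and covariances are free.

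This article makes three contributions. First, we show that groups can remove the singularity. Locally, population EM merges copies geometrically exactly when the splits have full column rank. Second, we prove a high-dimensional guarantee for the iterates, computed from a single sample and a local start. It has the rate of ZMZ, with $\log(pN)$ in place of $\log p$. It needs no fusion penalty, and a lower bound on the observed information replaces the separation condition used by ZMZ and Hao et al. (2018). The groups may be artificial, so the result also covers unclustered data. Third, for fixed dimension, two groups and one spare component, we find how long the effect lasts: $N^{3/2}$ iterations, in order of magnitude.

Section 2 defines the splits and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Methods

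Fix a non-random partition $g^*=(g_1^*,\dots,g_m^*)$ of the clusters into $G$ groups. Let $w_g$ be the proportion of clusters in group $g$, let $\Pi^*_{gl}$ be the average of their $\pi^*_{il}$, and put $p_g^*=\sum_l\Pi^*_{gl}f_l^*$. In the model of ZMZ, $\pi^*_{il}$ is constant within groups. We assume this only where stated. The fitted density in group $g$ is
$$q_g=\sum_{k=1}^K\pi_{gk}f_k,\qquad f_k=N(\mu_k,\Theta_k^{-1}).$$

### 2.1 Copies and splits

Let $k\mapsto l(k)$ map $\{1,\dots,K\}$ onto $\{1,\dots,K_0\}$. The members of $\mathcal C_l=\{k:l(k)=l\}$ are the *copies* of component $l$. The algorithm is not given this map or $K_0$. Write
$$\Pi_{gl}=\sum_{k\in\mathcal C_l}\pi_{gk},\qquad \alpha_{gk}=\pi_{gk}/\Pi_{g,l(k)}.$$
We call the $\alpha_{gk}$ the *splits*, and collect those of component $l$ in a $G\times|\mathcal C_l|$ matrix $A_l$. The estimation error is
$$\mathrm{err}=\sum_{k=1}^K\big(\|\mu_k-\mu^*_{l(k)}\|_2+\|\Theta_k-\Theta^*_{l(k)}\|_F\big)+\sum_{g,l}|\Pi_{gl}-\Pi^*_{gl}|.$$
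It counts every copy separately, so a small error means that the copies have nearly merged. Define $\rho(\alpha)\in[0,1]$ by
$$\rho(\alpha)^2=\min_l\ \min_{z\ne0}\ \frac{\sum_gw_g\Pi^*_{gl}\big(\sum_{k\in\mathcal C_l}\alpha_{gk}z_k\big)^2}{\sum_gw_g\Pi^*_{gl}\sum_{k\in\mathcal C_l}\alpha_{gk}z_k^2}.\tag{2.2}$$
This is the smallest canonical correlation between the copy and the group. For positive weights, $\rho(\alpha)>0$ if and only if every $A_l$ has full column rank.

**Rationale** Move copy $k$ by $z_k\delta$ in a common direction. The density of group $g$ changes, to first order, in proportion to $\delta\sum_k\alpha_{gk}z_k$. With one group, some nonzero $z$ makes this vanish, which is the classical singularity. With several groups, $z$ must be orthogonal to every row of $A_l$. For example, take $K_0=1$, $K=2$, and two equal groups with splits $(0.8,0.2)$ and $(0.2,0.8)$. Then $\rho=0.6$, and linearized EM multiplies the distance between the copies by $1-\rho^2=0.64$ at each step.

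### 2.2 Computation

One iteration has three steps.

1. *Labels.* Either keep $g_i=g_i^*$ throughout (*fixed labels*), or set $g_i=\arg\max_g\sum_j\log q_g(x_{ij})$ (*updated labels*).
2. *E-step.* Compute $\omega_{gk}(x)=\pi_{gk}f_k(x)/q_g(x)$.
3. *M-step.* Let $\pi_{gk}^+$ be the average of $\omega_{gk}(x_{ij})$ over the observations with $g_i=g$. For each $k$, let $(\mu_k^+,\Theta_k^+)$ maximize
$$\frac1N\sum_{i,j}\omega_{g_ik}(x_{ij})\log f(x_{ij};\mu,\Theta^{-1})-\lambda\sum_{a\ne b}|\theta_{ab}|.\tag{2.3}$$

Problem (2.3) is solved by a weighted mean and the graphical lasso (Friedman, Hastie and Tibshirani (2008)). No term couples different components. *Population EM* uses fixed labels and $\lambda=0$, and replaces averages over group $g$ by integrals against $p_g^*$. We write $\mathrm{err}_t$ for the error after $t$ iterations.

**Remark 1** Our label step uses the observed likelihood, as in the ECME algorithm of Liu and Rubin (1994). ZMZ instead maximize $\sum_k\bar\omega_{ik}\log\pi_{gk}$, where $\bar\omega_{ik}$ is the average responsibility in cluster $i$. When copies coincide and the current label is $g'$, that criterion subtracts a weighted sum of Kullback–Leibler divergences between the splits of $g'$ and $g$. It therefore discourages moves because of differences that do not affect the fit.

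## 3. Theoretical properties

Let $\mathcal S$ be the set of pairs that form an edge in at least one true network, and let $s=|\mathcal S|$. An estimated edge outside $\mathcal S$ is called *false*. Fix $\kappa,\gamma\in(0,1]$. Unless stated otherwise, positive constants $c,C,\delta_0,\dots$ depend only on $\kappa,\gamma,K$ and $G$.

**Condition 1.** The eigenvalues of each $\Theta_l^*$ lie in $[\kappa,1/\kappa]$, and $\|\mu_l^*\|_\infty\le1/\kappa$.

**Condition 2.** $w_g\ge\kappa$ and $\Pi^*_{gl}\ge\kappa$ for all $g$ and $l$.

**Condition 3.** For every $g$ and all polynomials $P_1,\dots,P_{K_0}$ of degree at most two,
$$\int\frac{(\sum_l\Pi^*_{gl}P_lf_l^*)^2}{p_g^*}\ \ge\ \gamma\sum_l\Pi^*_{gl}\int P_l^2f_l^*.$$

**Condition 4.** The initial splits satisfy $\alpha^{(0)}_{gk}\ge\kappa$ and $\rho_0:=\rho(\alpha^{(0)})\ge\kappa$.

**Condition 5** (for updated labels only). The $\pi^*_{il}$ are constant within groups, $\mathrm{KL}(p_g^*\|p^*_{g'})\ge\kappa$ for $g\ne g'$, and $n\ge C\log(2m)$ for a sufficiently large $C$.

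Conditions 1 and 2 are standard. Condition 3 bounds the fraction of missing information in the *correctly specified* mixture by $1-\gamma$. It holds with some $\gamma>0$ for any fixed distinct Gaussians. Indeed, on almost every line through the origin, the $f_l^*$ have distinct exponents. Comparing growth at infinity shows that, for polynomials of any degree,
$$\textstyle\sum_lP_lf_l^*=0\quad\Longrightarrow\quad P_1=\dots=P_{K_0}=0.\tag{3.4}$$
Compactness of the unit sphere then gives $\gamma>0$. When $p$ grows, a lower bound on $\gamma$ is an assumption, but it allows heavy overlap. For instance, if the ratios $f_l^*/f_1^*$ depend on a fixed set of variables, one may take the $\gamma$ of that marginal. To see this, expand the $P_l$ in Hermite polynomials of the standardized residuals of the other variables.

**Theorem 1.** *Suppose that Conditions 1–3 hold, and consider population EM.*

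1. *(Geometric fusion) Under Condition 4, if $\mathrm{err}_0\le\delta_0$, then for all $t\ge 0$,*
$$\mathrm{err}_t\le C(1-\gamma\rho_0^2/2)^t\,\mathrm{err}_0.$$
2. *(Necessity of full rank) Let $\alpha^{(0)}$ have positive entries and $\rho(\alpha^{(0)})=0$. There is $c>0$, depending on the true model and $\alpha^{(0)}$, with the following property. For every small $\delta>0$, some start with these splits has $\mathrm{err}_0\le\delta$ and $\mathrm{err}_t\ge c\delta$ for all $t\le c\delta^{-2}$.*

For a fixed model, positive splits with a local geometric bound therefore exist if and only if $G\ge\max_l|\mathcal C_l|$. In that case almost all splits have one, with constants depending on the splits. The inequality $G\ge K-K_0+1$ covers every allocation of the copies.

For the sample algorithm, let $N\ge3$, and set
$$L=\log(pN),\qquad\lambda=C_\lambda\sqrt{L/N},\qquad\varepsilon=\lambda\sqrt{p+s},$$
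where $C_\lambda$ is a sufficiently large constant.

**Theorem 2.** *Suppose that Conditions 1–3 hold and $\varepsilon\le c$. Use fixed labels, or updated labels under Condition 5. With probability at least $1-(pN)^{-1}$, the following holds for every $\delta\le\delta_0$ and every start that satisfies Condition 4, has $\mathrm{err}_0\le\delta$, and has at most $\delta^2/\lambda^2$ false edges per component. For all $t\le c\varepsilon^{-2}$, with $b_t=(1-\gamma\rho_0^2/2)^t\delta+\varepsilon$:*

1. *(Rate of convergence) $\mathrm{err}_t\le Cb_t$.*
2. *(Sparsity) Each fitted network has at most $Cb_t^2N/L$ false edges.*
3. *(Grouping) The proportion of clusters with $g_i\ne g_i^*$ is at most $Cb_t^2$.*

After $O\{\log(1/\varepsilon)\}$ iterations, every copy is thus within $C\varepsilon$ of its true component and has $O(p+s)$ false edges. The next result shows that suitable initial weights can be produced without knowing which components are copies.

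**Corollary 1.** *Suppose that Conditions 1–3 hold, $\varepsilon\le c$, the labels are fixed, and $G\ge K-K_0+1$. Let $\beta\in(0,1)$, and allow all constants to depend on $\beta$. Suppose that the initial means and precision matrices contribute at most $\delta_0$ to the error, with at most $\delta_0^2/\lambda^2$ false edges per component. Draw each group's weights independently and uniformly from the simplex. Update only the weights for a suitable constant number of iterations, and then run the full algorithm. With probability at least $1-\beta-2(pN)^{-1}$,*
$$\mathrm{err}_t\le C\{(1-c)^t+\varepsilon\}\qquad\text{for all }t\le c\varepsilon^{-2}.$$

**Remark 2** With fixed labels, the $p_g^*$ need not differ. Theorem 2 and Corollary 1 therefore apply to an ordinary i.i.d. sample cut into $G$ blocks of comparable size. This does not contradict the minimax lower bounds of Heinrich and Kahn (2018). Those bounds involve true components that approach each other, which Condition 3 excludes.

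Some limit on the number of iterations is necessary, because sampling noise slowly moves the splits.

**Theorem 3.** *Fix $p$, the true components, and the $w_g$ and $\Pi^*_{gl}$, subject to Conditions 1–3. Let $G=2$, $K=K_0+1$ and $\lambda=0$. Use fixed labels, with the observations in group $g$ i.i.d. from $p_g^*$, and take a fixed start as in part 1 of Theorem 1. Put*
$$R(T)=\max\{\sqrt N\,\mathrm{err}_t:(\log N)^2\le t\le T\},$$
*and let $N\to\infty$.*

1. *(Plateau) If $T_N=o(N^{3/2})$, then $R(T_N)=O_p(1)$.*
2. *(Escape) There is $c_*>0$, depending on the true model, such that if $T_N/N^{3/2}\to\infty$, then $\liminf P\{R(T_N)>M\}\ge c_*$ for every $M$. When $K_0=1$, one may take $c_*=1/4$.*

## 4. Discussion

Groups were introduced into this model to describe differences among clusters. They also change the geometry of over-fitting, even when the clusters do not differ at all. With full-rank splits, the only locally flat directions of the population likelihood are the splits themselves, and these do not move the networks.

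The results have limits. They are local, as is the algorithmic analysis of ZMZ, and the radius shrinks with $\rho_0$ and $\gamma$. We do not show that a $K$-means initialization meets our conditions. Copies merge up to statistical error rather than exactly, and we do not claim exact recovery of the edges. The window in Theorem 2 is only shown to be sufficient, and Theorem 3 finds the true time scale only in its own setting. No simulations are reported. The time scale for more groups, and the behavior from distant starts, remain open.

## Supplementary Material

We use the missing-information form of the EM Jacobian (Dempster, Laird and Rubin (1977)) and the population-to-sample strategy of Balakrishnan, Wainwright and Yu (2017). In Sections S1 and S2, constants do not depend on $C_\lambda$.

### S1. Preliminary lemmas

Write $E_l$ for expectation under $f_l^*$. A polynomial of degree at most two *attached to* $k$ is written, with $l=l(k)$ and $y=x-\mu_l^*$, as
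$$P=b_0+b^\top y-\tfrac12\{y^\top Dy-\mathrm{tr}(D\Sigma_l^*)\},\qquad\|P\|^2=b_0^2+\|b\|_2^2+\|D\|_F^2,$$
where $D=D_P$ is symmetric. By Condition 1,
$$E_lP^2=b_0^2+b^\top\Sigma_l^*b+\tfrac12\mathrm{tr}\{(D\Sigma_l^*)^2\}\asymp\|P\|^2.$$
Let $H_l$ be the subspace with $b_0=0$. For $h\in H_l$, put $\psi_l(h)=\log E_le^h$ and $f_h=f_l^*e^{h-\psi_l(h)}$. Then $f_k=f_{h_k}$, where $h_k$ has coefficients $D=\Theta_k-\Theta_l^*$ and $b=\Theta_k(\mu_k-\mu_l^*)$.

Gaussian hypercontractivity gives $(E_l|P|^r)^{1/r}\le(r-1)(E_lP^2)^{1/2}$ for $r\ge2$ (Janson (1997), Chapter 5). Hence there is a small constant $\delta_1$ such that $E_le^{16|h|}\le2$ when $\|h\|\le\delta_1$. Using $|e^x-1-x|\le x^2e^{|x|}$ and Hölder's inequality, we obtain for such $h$
$$0\le\psi_l(h)\le C\|h\|^2,\qquad\{E_l(f_h/f_l^*-1-h)^4\}^{1/4}\le C\|h\|^2,\tag{S.1}$$
$$\textstyle\int Pf_h=E_lP+E_l(hP)+O(\|h\|^2\|P\|).\tag{S.2}$$
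We decrease $\delta_1$ below when needed.

Put $a_{gl}=\Pi_{gl}/\Pi^*_{gl}-1$, so that $\sum_l\Pi^*_{gl}a_{gl}=0$. A *state* is a pair $(u,\alpha)$, where $u=(a,h_1,\dots,h_K)$ carries the Euclidean norm. We have $\mathrm{err}\asymp\|u\|$ when either is small. Let
$$\mathcal R=\{(u,\alpha):\|u\|\le\delta_1,\ \min\alpha_{gk}\ge\kappa/2\}.$$

Let $\omega^0_{gk}$ be the responsibilities at $(0,\alpha)$. Give $(\Gamma,Z,X)$ the density
$$w_g\Pi^*_{g,l(k)}\alpha_{gk}f^*_{l(k)}(x)=w_g\omega^0_{gk}(x)p_g^*(x).$$
Define $S_u(g,k,x)=a_{g,l(k)}+h_k(x)$ and $\bar S_u=E(S_u\mid\Gamma,X)$. The complete and observed information forms are
$$\langle u,v\rangle_\alpha=E(S_uS_v),\qquad B_\alpha(u,v)=E(\bar S_u\bar S_v).$$
With $\nu_k=\sum_gw_g\Pi^*_{g,l(k)}\alpha_{gk}$,
$$\|u\|_\alpha^2=\sum_{g,l}w_g\Pi^*_{gl}a_{gl}^2+\sum_k\nu_kE_{l(k)}h_k^2.$$
On $\mathcal R$, we have $\|u\|_\alpha\asymp\|u\|$, and both $\|u\|_\alpha/\|u\|$ and $\rho(\alpha)^2$ are Lipschitz in $\alpha$.

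**Lemma 1.** $\gamma\rho(\alpha)^2\|u\|_\alpha^2\le B_\alpha(u,u)\le\|u\|_\alpha^2$.

*Proof.* The upper bound is Jensen's inequality. Next,
$$\bar S_u(g,\cdot)=\frac{\sum_l\Pi^*_{gl}P_{gl}f_l^*}{p_g^*},\qquad P_{gl}=a_{gl}+\sum_{k\in\mathcal C_l}\alpha_{gk}h_k.$$
Condition 3 gives
$$B_\alpha(u,u)\ge\gamma\sum_{g,l}w_g\Pi^*_{gl}\Big\{a_{gl}^2+E_l\Big(\sum_{k\in\mathcal C_l}\alpha_{gk}h_k\Big)^2\Big\}.$$
Expand the $h_k$ in an $L^2(f_l^*)$-orthonormal basis of $H_l$, apply (2.2) to each coordinate, and use $\rho\le1$. ∎

**Lemma 2.** *For states in $\mathcal R$, polynomials $P$ attached to $k$, all $g,l'$, and all $r\ge1$,*
$$E_{l'}(\omega_{gk}|P|^r)\le(Cr\|P\|)^r,\tag{S.3}$$
$$\int\omega_{gk}Pp_g^*=\int\omega^0_{gk}\{1+S_u(g,k,\cdot)-\bar S_u(g,\cdot)\}Pp_g^*+O(\|u\|^2\|P\|).\tag{S.4}$$

*Proof.* Choose $k'\in\mathcal C_{l'}$. Since $q_g\ge cf_{k'}$,
$$\int (f^*_{l'})^2/q_g\le C\exp\{\psi_{l'}(h_{k'})+\psi_{l'}(-h_{k'})\}\le C.$$
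Also $\omega_{gk}^2q_g\le f_k$. Two applications of the Cauchy–Schwarz inequality give
$$E_{l'}(\omega_{gk}|P|^r)\le C\Big(\int|P|^{2r}f_k\Big)^{1/2}\le C(E_{l(k)}|P|^{4r})^{1/4},$$
and hypercontractivity yields (S.3).

For (S.4), follow the path $(\tau u,\alpha)$, $0\le\tau\le1$, and suppress $g$. Along it, $\omega_k\propto\omega_k^0e^{r_k}$, where
$$r_k=\log(1+\tau a_{g,l(k)})+\tau h_k-\psi_{l(k)}(\tau h_k).$$
The derivative $\dot r_k$ is a polynomial attached to $k$, of norm $O(\|u\|)$, and it equals $S_u(g,k,\cdot)$ at $\tau=0$. The second derivative $\ddot r_k$ is constant in $x$ and of size $O(\|u\|^2)$. Differentiation gives
$$\dot\omega_k=\omega_k\dot r_k-\sum_{k'}\omega_k\omega_{k'}\dot r_{k'},\qquad|\ddot\omega_k|\le C\omega_k\Big(\dot r_k^2+\sum_{k'}\omega_{k'}\dot r_{k'}^2+\|u\|^2\Big).\tag{S.5}$$
By the Cauchy–Schwarz inequality and (S.3), $\int|\ddot\omega_kP|p_g^*\le C\|u\|^2\|P\|$. Taylor's formula completes the proof. ∎

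Two consequences of (S.4) are
$$\int\omega_{gk}Pp_g^*=\Pi^*_{g,l(k)}\alpha_{gk}E_{l(k)}P+O(\|u\|\|P\|),\tag{S.6}$$
$$\sum_{g,k}w_g\int\omega_{gk}S_v(g,k,\cdot)p_g^*=\langle u,v\rangle_\alpha-B_\alpha(u,v)+O(\|u\|^2\|v\|).\tag{S.7}$$

Call $P$ *$z$-sparse* if $D_P$ has at most $z$ nonzero entries above the diagonal outside $\mathcal S$. A state is $z$-sparse if every $h_k$ is. Put
$$\eta(z)=\sqrt{(p+s+z)L/N},\qquad\hat E_g\Psi=\frac1N\sum_{i:g_i=g}\sum_j\Psi(x_{ij}).$$

**Lemma 3.** *With probability at least $1-(pN)^{-1}$, the following hold for all $z$ with $\eta(z)\le1$ and all $z$-sparse states in $\mathcal R$.*

*(i) Under Condition 5, the label step misassigns at most $C_1\eta(z)^2m$ clusters.*

*(ii) If $P$ is $z$-sparse and attached to $k$, and $\Psi$ is $\omega_{gk}P$ or $\omega_{gk'}\omega_{gk}P$, then*
$$\Big|\hat E_g\Psi-w_g\int\Psi p_g^*\Big|\le C\eta(z)\|P\|.\tag{S.8}$$
*Here the labels are $g^*$ or, under Condition 5, any labels with at most $C_1\eta(z)^2m$ errors.*

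*Proof.* Take $\|P\|\le1$ and write $\eta=\eta(z)$. We have $|P(x)|\le C(p+\|x\|^2)$. Thus $\Psi(x)$ and $\log(q_g/q_{g'})(x)$ are Lipschitz in the state and in $P$, with constant $C(p+\|x\|^2)^2$. By Markov's inequality, $\max\|x_{ij}\|\le CpN$ outside an event of probability $(2pN)^{-1}$. It therefore suffices to treat a net of mesh $(pN)^{-C}$. Counting supports and coordinates, this net has at most $\exp(CN\eta^2)$ points.

(i) The function $\log(q_g/q_{g'})$ is bounded, because the weights are bounded below. Its mean under $p_g^*$ is at least $\kappa$ at $u=0$. Differentiating along $\tau u$ and using (S.3) shows that the mean changes by $O(\|u\|)$. It is therefore at least $\kappa/2$ on $\mathcal R$.

Call a cluster of group $g$ *bad* if its sample mean of $\log(q_g/q_{g'})$ is at most $\kappa/4$ for some $g'\ne g$. By Hoeffding's inequality, a given net point has $J$ or more bad clusters with probability at most $(mGe^{-cn})^J\le e^{-cnJ/2}$. Take $J=\lceil C_1\eta^2m\rceil$ with $C_1$ large. A cluster that is not bad at the nearest net point is correctly assigned.

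(ii) Under Condition 5, the number of admissible labelings is at most $(mG+1)^{C_1\eta^2m}\le\exp(CN\eta^2)$. Fix one of them and a net point. By (S.3), the summands are independent and uniformly sub-exponential. The expectation of $\hat E_g\Psi$ equals $w_g\int\Psi p_g^*$ for the labels $g^*$, and differs from it by $O(\eta^2)$ otherwise. Bernstein's inequality bounds the probability of a deviation $C'\eta$ by $2\exp(-cC'N\eta^2)$.

For large $C_1$ and $C'$, the union bounds, summed over $z$, total at most $(2pN)^{-1}$. ∎

### S2. One iteration

**Lemma 4.** *Work on the event of Lemma 3. Consider a $z$-sparse state with $\min\alpha_{gk}\ge\kappa/2$. Put $e=\|u\|_\alpha$, $\eta=\eta(z)$ and $y=e+\eta+\varepsilon$. If $y\le c$ and $C_\lambda\ge C$, the next state is well defined and is $z^+$-sparse for some $z^+$. With $e^+=\|u^+\|_{\alpha^+}$ and $\eta^+=\eta(z^+)$,*
$$\eta^+\le Cy/C_\lambda,\qquad\|\alpha^+-\alpha\|_\infty\le Ce(e+\eta),$$
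$$e^+\le\{1-\gamma\rho(\alpha)^2\}e+C(e^2+e/C_\lambda+\eta+\varepsilon).$$

*Proof.* **Step 1: locality and sparsity.** Put $\hat w_g=\hat E_g1$, $T_k(P)=\sum_g\hat E_g(\omega_{gk}P)$ and $\hat\nu_k=T_k(1)$. By (S.6) and (S.8),
$$|\hat w_g-w_g|+|\hat\nu_k-\nu_k|+|a^+_{gl}|\le Cy.$$
Up to a constant, the negative of (2.3) is
$$\hat\nu_k\psi_l(h)-T_k(h)+\lambda\sum_{a\ne b}|\theta_{ab}|,\qquad\Theta=\Theta_l^*+D_h,\quad l=l(k).$$
This is strictly convex in $h\in H_l$. Let $h$ minimize it over $\|h\|\le\delta_1$. There are a subgradient $\Xi$ of the off-diagonal $\ell_1$ norm and a multiplier $\zeta\ge0$ such that
$$\hat\nu_k\int Pf_h-T_k(P)+\lambda\,\mathrm{tr}(\Xi D_P)+\zeta\,(h\cdot P)=0\qquad(P\in H_l),\tag{S.9}$$
where $h\cdot P$ is the inner product of the coefficients.

We count false edges through this equation, following the lasso argument of Bickel, Ritov and Tsybakov (2009). Choose any $z'\le\lambda^{-2}$ false edges of $\Theta$. Let $P$ have no linear part, and let $D_P$ equal $\mathrm{sign}(\theta_{ab})$ on these edges and zero elsewhere. Then
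$$\|P\|=\sqrt{2z'},\qquad\mathrm{tr}(\Xi D_P)=2z',\qquad h\cdot P\ge0,$$
and $\eta(z')\le(\varepsilon+\lambda\sqrt{z'})/C_\lambda\le1$. Equations (S.2), (S.6), (S.8) and (S.9) give $\lambda\sqrt{z'}\le C\{y+\|h\|+\eta(z')\}$. For large $C_\lambda$, it follows that
$$\lambda\sqrt{z'}\le C(y+\|h\|).$$
For small $y$ and $\delta_1$, this is impossible with $z'=\lfloor\lambda^{-2}\rfloor$. We may therefore take $z'$ to be the total number of false edges, and obtain $\eta(z')\le C(y+\|h\|)/C_\lambda$.

Entries outside $\mathcal S$ contribute non-negatively to $\mathrm{tr}(\Xi D_h)$, so
$$\lambda\,\mathrm{tr}(\Xi D_h)\ge-\sqrt2\,\varepsilon\|h\|.\tag{S.10}$$
Taking $P=h$ in (S.9) now gives $c\|h\|^2\le C\{y+\eta(z')\}\|h\|$. Hence $\|h\|\le Cy<\delta_1$. The constraint is inactive, so $h=h_k^+$ and $\zeta=0$. We have shown that $\|u^+\|\le Cy$ and $\eta^+\le Cy/C_\lambda$.

**Step 2: movement of the splits.** For $k\in\mathcal C_l$, put $\chi=\omega_{gk}-\alpha_{gk}\sum_{k'\in\mathcal C_l}\omega_{gk'}$. Then
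$$\alpha^+_{gk}-\alpha_{gk}=\hat E_g\chi/(\hat w_g\Pi^+_{gl}),\tag{S.11}$$
and the denominator is bounded below. Note that
$$\omega^0_{gk}=\alpha_{gk}\sum_{k'\in\mathcal C_l}\omega^0_{gk'},\qquad\int\omega^0_{gk'}h_{k'}p_g^*=0.$$
So the constant and linear terms in (S.4) cancel, and $\int\chi p_g^*=O(e^2)$.

Moreover, $\chi$ vanishes identically at $u=0$, so $\chi=\int_0^1\dot\chi\,d\tau$. By (S.5), $\dot\chi$ is a bounded combination of functions covered by (S.8), with polynomials of norm $O(e)$. The sampling error of $\hat E_g\chi$ is therefore $O(e\eta)$. This proves the bound on $\alpha^+-\alpha$.

**Step 3: contraction.** Consider
$$\Phi=\sum_{g,k}\hat E_g\{\omega_{gk}S_{u^+}(g,k,\cdot)\}=\sum_{g,l}\hat w_g\Pi^*_{gl}(a^+_{gl})^2+\sum_kT_k(h_k^+).$$
The second equality uses $\sum_l\Pi^*_{gl}a^+_{gl}=0$. By (S.9), (S.10), (S.2) and Step 1,
$$\Phi\ge\|u^+\|_\alpha^2-C(y^2+\varepsilon)\|u^+\|.$$
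By Lemma 1, the form $\langle\cdot,\cdot\rangle_\alpha-B_\alpha$ is positive semidefinite, with norm at most $1-\gamma\rho(\alpha)^2$. So (S.7) and (S.8) give
$$\Phi\le\{1-\gamma\rho(\alpha)^2\}e\|u^+\|_\alpha+C(e^2+\eta+\eta^+)\|u^+\|.$$
Combine the two bounds and divide by $\|u^+\|_\alpha$. By Step 2, replacing this norm with $\|u^+\|_{\alpha^+}$ costs $O(y^2)$. Finally, $y^2\le C(e^2+\eta+\varepsilon)$. ∎

Suppose instead that $\lambda=0$ and that (S.8) holds, with one small number $\eta$, for all states in $\mathcal R$ and all $P$. The edge count is then unnecessary, and the same proof gives
$$e^+\le\{1-\gamma\rho(\alpha)^2\}e+C(e^2+\eta),\qquad\|\alpha^+-\alpha\|_\infty\le Ce(e+\eta).\tag{S.12}$$

### S3. Proofs of Theorems 1 and 2 and Corollary 1

Let $\mathcal A_0$ be a closed ball of splits around $\alpha^{(0)}$, of small constant radius, on which $\alpha_{gk}\ge\kappa/2$ and $\rho(\alpha)^2\ge3\rho_0^2/4$.

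*Proof of Theorem 2.* Put $V_t=e_t+\sqrt{C_\lambda}\,\eta_t$. The assumptions on the start give $V_0\le C(\delta+\varepsilon)$. While $\alpha^{(t)}\in\mathcal A_0$ and $V_t$ is small, Lemma 4 yields
$$V_{t+1}\le\big(1-\tfrac34\gamma\rho_0^2+Ce_t+CC_\lambda^{-1/2}\big)e_t+C\eta_t+C\varepsilon\le\big(1-\tfrac12\gamma\rho_0^2\big)V_t+C\varepsilon,$$
provided $C_\lambda$ is large. Thus $V_t\le Cb_t$, and
$$\|\alpha^{(t)}-\alpha^{(0)}\|_\infty\le C\sum_{t'<t}V_{t'}^2\le C(\delta^2+t\varepsilon^2).$$
For small $\delta_0$ and $c$, induction shows that both requirements persist for $t\le c\varepsilon^{-2}$. Part 1 follows from $e_t\le V_t$. Part 2 follows from $z_t\le N\eta_t^2/L$, and part 3 from Lemma 3(i). ∎

*Proof of Theorem 1.* For part 1, apply (S.12) with $\eta=0$. The same induction gives $e_t\le(1-\gamma\rho_0^2/2)^te_0$. The splits move by $O(e_0^2)$ in total, so they never leave $\mathcal A_0$.

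For part 2, take $z\ne0$ with $A_lz=0$, and a nonzero $h\in H_l$. Start from $h_k=\delta z_kh$ for $k\in\mathcal C_l$, with all other coordinates of $u$ equal to zero. Scale $h$ so that $c\delta\le\mathrm{err}_0\le\delta$. Since $\sum_{k\in\mathcal C_l}\alpha_{gk}h_k=0$,
$$q_g-p_g^*=\Pi^*_{gl}f_l^*\sum_{k\in\mathcal C_l}\alpha_{gk}(f_k/f_l^*-1-h_k).$$
By (S.1), the bound $q_g\ge cf_k$ and the Cauchy–Schwarz inequality,
$$\sum_gw_g\mathrm{KL}(p_g^*\|q_g)\le\sum_gw_g\int(q_g-p_g^*)^2/q_g\le C\delta^4.$$

Let $F_t(g,k,x)=w_g\pi_{gk}f_k(x)$ be the fitted joint density at time $t$. By the EM ascent inequality, each step lowers the left side by at least the expectation of $\log(F_{t+1}/F_t)$ under the E-step law $w_g\omega_{gk}p_g^*$. This expectation equals $\mathrm{KL}(F_{t+1}\|F_t)$, because the M-step matches all the moments involved. Hence $\sum_t\mathrm{KL}(F_{t+1}\|F_t)\le C\delta^4$.

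Squared Hellinger distance is at most the divergence. By the triangle and Cauchy–Schwarz inequalities, the Hellinger distance from $F_t$ to $F_0$ is at most $C\sqrt t\,\delta^2$. The joint densities form a regular exponential family, so their parameters are locally Lipschitz in this distance. Therefore $\mathrm{err}_t\ge\mathrm{err}_0/2$ for $t\le c\delta^{-2}$. ∎

*Proof of Corollary 1.* The rows of each $A_l$ are independent and uniform on a simplex, and $G\ge|\mathcal C_l|$. So $A_l$ has full column rank almost surely. Also $\rho\ge\kappa\min_l\sigma_{\min}(A_l)$. With probability at least $1-\beta$, both $\rho$ and all weights thus exceed a positive constant.

First consider population updates of the weights with all $h_k=0$. They leave the splits unchanged, and $\Pi^{(t+1)}_{gl}=\Pi^{(t)}_{gl}E_l(p_g^*/q_g^{(t)})$. As in Csiszár and Tusnády (1984), Jensen's inequality gives
$$\mathrm{KL}(\Pi_g^*\|\Pi_g^{(t)})-\mathrm{KL}(\Pi_g^*\|\Pi_g^{(t+1)})\ge\mathrm{KL}(p_g^*\|q_g^{(t)}).$$
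So the weights stay bounded below. The right side is non-increasing in $t$, and hence is at most $C/t$. As $q_g^{(t)}/p_g^*\le1/\kappa$, we also have $\int(q_g^{(t)}-p_g^*)^2/p_g^*\le C/t$. Condition 3, with constant polynomials, gives $\|a^{(t)}\|^2\le C/t$. Choose a constant $T_0$ at which the error is below half the radius required in Theorem 2.

The proofs of (S.3), and of (S.8) for fixed labels, use only a lower bound on the weights and not the smallness of $a$. Combine them with the first formula in (S.5), along a path that moves only the $h_k$. Outside a further event of probability $(pN)^{-1}$, the actual weight update then differs from the ideal one by $O(\delta_0+\varepsilon)$, uniformly over weights bounded below. The ideal update is Lipschitz on that set. After $T_0$ steps, the discrepancy is at most $C^{T_0}(\delta_0+\varepsilon)$. For small $\delta_0$ and $\varepsilon$, Theorem 2 applies. ∎

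### S4. Proof of Theorem 3

Let fitted components 1 and 2 be the copies of true component 1. Write $\alpha_g=\alpha_{g1}$ and $\Delta=\alpha_1-\alpha_2$. Full rank means $\Delta\ne0$, and we may assume that $\Delta>0$ on $\mathcal A_0$. Fix a compact set $\mathcal A\subset\{0<\alpha_2<\alpha_1<1\}$ containing $\mathcal A_0$. Put $t_0=(\log N)^2$. All stochastic orders below are uniform over the iterations before the splits first leave $\mathcal A$.

Every empirical average below is indexed smoothly by a compact finite-dimensional set. The functions $\omega_{gk}P$, $\omega_{gk'}\omega_{gk}P$ and their derivatives have polynomial envelopes. The other density ratios have envelopes that are polynomials times $e^{c\|x\|^2}$, where $c$ is arbitrarily small near $u=0$. These classes are therefore Donsker (van der Vaart (1998), Example 19.7), and their sampling errors are uniformly $O_p(N^{-1/2})$.

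**Step 1: the identifiable parameters settle.** Apply (S.12) with $\eta=O_p(N^{-1/2})$. With probability tending to one, the splits remain in $\mathcal A_0$ until $t_0$. For $t\ge t_0/2$,
$$\|u^{(t)}\|=O_p(N^{-1/2}),\qquad\|\alpha^{(t+1)}-\alpha^{(t)}\|=O_p(N^{-1}).$$

Write the update as $u^+=M_N(u,\alpha)$. It is a smooth function of finitely many empirical averages. So it differs from the population map $M$ by $O_p(N^{-1/2})$, together with its first derivatives. We have $M(0,\alpha)=0$ for all $\alpha$. By (S.2) and (S.7), $\partial_uM(0,\alpha)$ represents the form $\langle\cdot,\cdot\rangle_\alpha-B_\alpha$. Along the iterates, $\partial_uM_N$ is thus a strict contraction in $\|\cdot\|_\alpha$, and $\partial_\alpha M_N=O_p(N^{-1/2})$. Consequently,
$$\|u^{(t+2)}-u^{(t+1)}\|_{\alpha^{(t+1)}}\le(1-c)\|u^{(t+1)}-u^{(t)}\|_{\alpha^{(t)}}+O_p(N^{-3/2}),$$
where $c$ depends on $\mathcal A$. So $\|u^+-u\|=O_p(N^{-3/2})$ for $t\ge t_0$.

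Let $\ell_N=\sum_g\hat E_g\log q_g$. Its $u$-gradient equals that of the M-step objective at the current state. That objective has bounded Hessian, and its $u$-gradient vanishes at $u^+$. Hence
$$\nabla_u\ell_N=O_p(N^{-3/2})\qquad(t\ge t_0).\tag{S.13}$$

**Step 2: a change of coordinates.** Put
$$\bar h_g=\alpha_gh_1+(1-\alpha_g)h_2,\qquad d=\bar h_1-\bar h_2=\Delta(h_1-h_2).$$
Let $\phi$ be $u$ with $(h_1,h_2)$ replaced by $(\bar h_1,\bar h_2)$. For either $g$, we have $h_1=\bar h_g+(1-\alpha_g)d/\Delta$ and $h_2=\bar h_g-\alpha_gd/\Delta$. Taylor's formula gives
$$\alpha_gf_1+(1-\alpha_g)f_2=f_{\bar h_g}+\tfrac12\sigma_g(\alpha)f''_{\bar h_g}[d,d]+R_g,\qquad\sigma_g(\alpha)=\frac{\alpha_g(1-\alpha_g)}{\Delta^2},\tag{S.14}$$
where primes denote derivatives in $h$. The remainder $R_g$ and its $\alpha$-derivatives are of order $\|d\|^3$. They integrate to zero, being combinations of derivatives of densities.

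By (S.14), the score for $\phi$ at $\phi=0$ does not depend on $\alpha$. Its information matrix $I$ is nonsingular by Lemma 1. Expanding (S.13) gives
$$\phi^{(t)}=\hat\phi+O_p(N^{-1}),\qquad\hat\phi=I^{-1}\nabla_\phi\ell_N(0).$$
Let $\hat d$ be the value of $d$ at $\hat\phi$.

For $d\in H_1$, consider the function $1\{\Gamma=g\}f_0''[d,d](X)/p_g^*(X)$. Let $U_g[d]$ be its residual after $L^2$ projection on the scores for $\phi$. Let $\xi_{N,g}$ be $\frac12\Pi^*_{g1}\sqrt N$ times the sample mean of $U_g[\sqrt N\hat d]$. Expanding in $\phi$, and using the fact that derivatives of densities integrate to zero, we get
$$\tfrac12\Pi_{g1}\hat E_g\big(f''_{\bar h_g}[d,d]/q_g\big)=N^{-3/2}\{\xi_{N,g}+o_p(1)\},\qquad\hat E_g(\partial_\alpha R_g/q_g)=O_p(N^{-2}).$$
The projection in $U_g$ comes from the first-order change of $q_g$ at $\hat\phi$.

**Step 3: the slow motion.** By (S.11),
$$\alpha_g^+-\alpha_g=\frac{\alpha_g(1-\alpha_g)}{w_g\Pi^+_{g1}}\,\frac{\partial\ell_N}{\partial\alpha_g}\Big|_u.$$
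The derivatives at fixed $u$ and at fixed $\phi$ differ by $\nabla_{\bar h_g}\ell_N[h_1-h_2]$, which is $O_p(N^{-2})$ by (S.13). Step 2 therefore gives, for $t\ge t_0$,
$$\alpha_g^+-\alpha_g=N^{-3/2}\Big\{\frac{\alpha_g(1-\alpha_g)}{w_g\Pi^*_{g1}}\sum_{g'=1}^2\xi_{N,g'}\frac{\partial\sigma_{g'}}{\partial\alpha_g}+o_p(1)\Big\}.\tag{S.15}$$
Since $\xi_{N,g}=O_p(1)$, the splits move by $o_p(1)$ in $o(N^{3/2})$ further iterations. Choosing $\mathcal A$ with $\mathcal A_0$ in its interior proves part 1.

**Step 4: escape.** By the central limit theorem, $(\sqrt N\hat d,\xi_{N,1},\xi_{N,2})$ converges in law to some $(d,\xi_1,\xi_2)$. Here $d$ is a nondegenerate Gaussian element of $H_1$. The residuals are orthogonal to the scores, so $(\xi_1,\xi_2)$ is centered Gaussian given $d$.

Almost surely $d$ has degree two, and then $f_0''[d,d]=(d^2-E_1d^2)f_1^*$ has a quartic coefficient. In each group, a score multiplied by $p_g^*$ is a combination of the $f_l^*$ with quadratic coefficients. By (3.4), $U_1[d]$ and $U_2[d]$ are linearly independent. Hence
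$$c_*:=P(\xi_1>0,\ \xi_2>0)>0.$$
If $K_0=1$, the two residuals are supported on different groups. They are then orthogonal, and $c_*=1/4$.

Direct differentiation gives
$$-\frac{\partial\sigma_1}{\partial\alpha_1}=\frac{\partial\sigma_2}{\partial\alpha_2}=\frac{\alpha_1+\alpha_2-2\alpha_1\alpha_2}{\Delta^3}>0,\qquad\frac{\partial\sigma_2}{\partial\alpha_1}=-\frac{2\sigma_2}{\Delta}<0,\qquad\frac{\partial\sigma_1}{\partial\alpha_2}=\frac{2\sigma_1}{\Delta}>0.$$
Fix small $b,\beta>0$, and take
$$\mathcal A=\{\alpha_2\ge\kappa/2,\ \alpha_1\le1-\kappa/2,\ \Delta\ge\beta\}.$$
Consider the event that $\xi_{N,1}$, $\xi_{N,2}$ and $\sqrt N\|\hat d\|$ all exceed $b$. On this event, apart from a set of vanishing probability, (S.15) shows that each step lowers $\alpha_1$ and raises $\alpha_2$ by at least a constant multiple of $N^{-3/2}$. The steps are $o_p(1)$. So within $O(N^{3/2})$ iterations, the splits reach $\Delta\in[\beta,2\beta]$ without having left $\mathcal A$. At that time,
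$$\sqrt N\,\mathrm{err}_t\ge c\sqrt N\|h_1-h_2\|=c\sqrt N\|d^{(t)}\|/\Delta\ge cb/(3\beta),$$
where $c$ does not depend on $\beta$. This exceeds $M$ when $\beta$ is small. Therefore
$$\liminf P\{R(T_N)>M\}\ge P(\xi_1>b,\ \xi_2>b,\ \|d\|>b).$$
Letting $b\downarrow0$ proves part 2. ∎

## References

Assylbekov, Z., Legg, A. and Pak, A. (2025). Learning overspecified Gaussian mixtures exponentially fast with the EM algorithm. arXiv:2506.11850.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45**, 77–120.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–233.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1**, 205–237.

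Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* **39**, 1–38.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020a). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* **48**, 3161–3182.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020b). Sharp analysis of expectation-maximization for weakly identifiable models. *AISTATS*. arXiv:1902.00194.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18**, 7981–8038.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

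Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44**, 2726–2755.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Liu, C. and Rubin, D. B. (1994). The ECME algorithm: A simple extension of EM and ECM with faster monotone convergence. *Biometrika* **81**, 633–648.

Luo, Z. and Hashemi, A. (2026). Characterizing evolution in expectation-maximization estimates for overspecified mixed linear regression. *Trans. Mach. Learn. Res.* arXiv:2508.10154.

Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. *Biometrics* **78**, 524–535.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. *J. Amer. Statist. Assoc.* **116**, 999–1010.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

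Wang, J., Charisopoulos, V. and Fazel, M. (2026). Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936.

Xu, W., Fazel, M. and Du, S. S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*.

Zeng, X., Ma, S. and Zhang, Q. (to appear). Grouped heterogeneous Gaussian graphical models for high-dimensional clustered data. *Statist. Sinica*. doi:10.5705/ss.202024.0258.

Zhou, M., Xu, W., Fazel, M. and Du, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
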